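\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\F}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\LN}{\mathcal L^N}
\newcommand{\HN}{\mathcal H^{N-1}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\fb}{\overline f}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sc Relaxation for an optimal design problem in $BV^{\A}(\Omega)$ without coercivity}
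\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We represent the relaxation of a two-phase energy made of a perimeter term and a bulk term of linear growth in $\A u$, where $\A$ is any first order $\C$-elliptic operator. The densities are non-negative, but need not be coercive or have a limit at infinity. For coercive densities the relaxed bulk density is the quasiconvex envelope of each phase, and this property characterises $\C$-ellipticity among non-degenerate operators of constant rank. For the symmetrised gradient it holds in each coercive phase, even if the other one is a void. The surface density is given by a cell formula, and an example shows that in general it cannot be computed from the recession function of the envelope.
\end{abstract}

\section{Introduction}

A basic task in optimal design is to distribute two materials in a bounded open set $\Omega\subset\R^N$, $N\ge2$, so as to make an energy small. The layout is a function $\chi:\Omega\to\{0,1\}$, the state is a displacement $u$, and the materials have energy densities $W_0$ and $W_1$. Minimising layouts tend to form ever finer mixtures, and one way to prevent this is to charge for the interface, as in \cite{ABu,KL}. If the materials are plastic, their densities grow linearly and the strain can concentrate. The energy must then be relaxed in a space where the strain is a measure.

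For a single material this relaxation is well understood. In $BD(\Omega)$, Barroso, Fonseca \& Toader \cite{BFT} found the bulk and jump terms. After the structure theorem of De Philippis \& Rindler \cite{DPR}, the Cantor term was obtained in \cite{ARDPR,CFVG}, and Dal Maso \& Donati \cite{DMD} have recently treated $\Gamma$-limits of coercive free discontinuity functionals. The spaces $BV^{\A}$ associated with other first order operators were studied by Breit, Diening \& Gmeineder \cite{BDG}, Gmeineder \& Rai\c t\u a \cite{GR} and Arroyo-Rabasa \cite{AR}.

For two materials and a perimeter term, Carita \& Zappale \cite{CZ} considered densities depending on the full gradient. Barroso, Matias \& Zappale \cite{BMZ} considered the symmetrised gradient $Eu$, assuming that
\begin{equation}\label{old}
\alpha|\xi|\le W_i(\xi)\le\beta(1+|\xi|),\qquad i=0,1.
\end{equation}
According to \cite[Theorem 1.1]{BMZ}, the relaxed bulk and Cantor densities are the symmetric quasiconvex envelope of each $W_i$ and its recession function. The surface density is defined there through the relaxed functional itself. It is reduced to a cell formula under the further hypothesis
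\begin{equation}\label{rate}
|W_i^\infty(\xi)-W_i(\xi)|\le C(1+|\xi|^{1-\gamma})\quad\text{for some }\gamma\in(0,1].
\end{equation}
Here and below, $W^\infty(\xi):=\limsup_{t\to+\infty}W(t\xi)/t$.

The lower bound in \eqref{old} rules out voids (see \cite{CF} for voids under superlinear growth), as well as materials which offer no resistance to certain strains. In this paper we remove this bound and hypothesis \eqref{rate}, and we replace $E$ by an arbitrary first order $\C$-elliptic operator. We then examine when the formulas of \cite{BMZ} remain true.

Let $V$ be a Euclidean space and let $P:\R^{d\times N}\to V$ be linear and onto. We set
$$\A u:=P(Du),\qquad \A[\zeta]z:=P(z\otimes\zeta).$$
The operator $\A$ is \emph{$\C$-elliptic} if $\A[\zeta]z\ne0$ for all non-zero $\zeta\in\C^N$ and $z\in\C^d$. Examples are the gradient, the symmetrised gradient and, if $N\ge3$, its deviatoric part $E^D$. We write $W^{\A,1}(A)$ and $BV^{\A}(A)$ for the spaces of $u\in L^1(A;\R^d)$ such that $\A u$ is, respectively, an integrable function and a finite measure. The densities $W_0,W_1$ are continuous on $V$ and satisfy only
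\begin{equation}\label{growth}
0\le W_i(\xi)\le\beta(1+|\xi|).
\end{equation}
We call $W_i$ \emph{coercive} if $W_i(\xi)\ge\alpha|\xi|-1/\alpha$ for some $\alpha>0$. Put $f(q,\xi):=W_q(\xi)$. A pair in $BV(A;\{0,1\})\times W^{\A,1}(A)$ is called \emph{admissible} on the bounded open set $A$, and its energy is
$$F(\chi,u;A):=\int_Af(\chi,\A u)\,dx+|D\chi|(A).$$
The relaxed functional is
\begin{equation}\label{relax}
\F(\chi,u;A):=\inf\Big\{\liminf_{n\to+\infty}F(\chi_n,u_n;A):(\chi_n,u_n)\text{ admissible, }(\chi_n,u_n)\to(\chi,u)\text{ in }L^1(A)\Big\}.
\end{equation}
For $\A=E$ this is the functional $\F_{LD}$ of \cite{BMZ}. If $A$ is Lipschitz, one may take $u_n\in W^{1,1}(A;\R^d)$ by density.

We now define the relaxed densities. Let $Q$ be the unit cube centred at $0$, and set
\begin{align}
\cQ f(q,\xi)&:=\inf\Big\{\int_Qf(q,\xi+\A\varphi)\,dx:\varphi\in C_c^\infty(Q;\R^d)\Big\},\label{Qf}\\
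\fb(q,\xi)&:=\lim_{\delta\to0^+}\inf\Big\{\int_Qf(\theta,\xi+\A\varphi)\,dx:\varphi\in C_c^\infty(Q;\R^d),\ \theta\in BV(Q;\{0,1\}),\label{fbar}\\
&\hspace{4.2cm}\theta=q\text{ near }\partial Q,\ |D\theta|(Q)+\|\varphi\|_{L^1}\le\delta\Big\}.\nonumber
\end{align}
For $\A=E$, $\cQ f$ is the symmetric quasiconvex envelope. The density $\fb$ also allows inclusions of the other phase, provided that their total perimeter vanishes.

Given $\nu\in S^{N-1}$, fix an orthonormal basis $\nu_1,\dots,\nu_{N-1},\nu$, and let $Q_\nu$ be the unit cube centred at $0$ with these edge directions. For $a,b\in\{0,1\}$ and $z\in\R^d$, let $(\chi_{a,b,\nu},u_{z,\nu})$ equal $(a,z)$ on $\{y\cdot\nu>0\}$ and $(b,0)$ on $\{y\cdot\nu<0\}$. The class $\mathcal A(a,b,z,\nu)$ consists of the pairs $(\theta,v)\in BV_{\rm loc}(\R^N;\{0,1\})\times W^{1,1}_{\rm loc}(\R^N;\R^d)$ which are $1$-periodic in the directions $\nu_1,\dots,\nu_{N-1}$, agree with $(\chi_{a,b,\nu},u_{z,\nu})$ on $\{|y\cdot\nu|>1/2\}$, and satisfy $|D\theta|(\partial Q_\nu)=0$. We set
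\begin{align}
F_t(\theta,v)&:=\int_{Q_\nu}\frac{f(\theta,t\A v)}t\,dy+|D\theta|(Q_\nu),\nonumber\\
g(a,b,z,\nu)&:=\lim_{t\to+\infty}\inf\big\{F_t(\theta,v):(\theta,v)\in\mathcal A(a,b,z,\nu),\ \|v-u_{z,\nu}\|_{L^1(Q_\nu)}\le1\big\},\label{g}\\
K(a,b,z,\nu)&:=\inf\Big\{\int_{Q_\nu}(\cQ f)^\infty(\theta,\A v)\,dy+|D\theta|(Q_\nu):(\theta,v)\in\mathcal A(a,b,z,\nu)\Big\}.\label{K}
\end{align}
For $\A=E$, \eqref{K} is the cell formula of \cite{BMZ}. The notation for the three parts of $\A u$ is explained in Subsection~\ref{sBVA}.

\begin{theorem}\label{main}
Let $\A$ be $\C$-elliptic and let $W_0,W_1$ be continuous functions satisfying \eqref{growth}. Then the limit in \eqref{g} exists and, for all $\chi\in BV(\Omega;\{0,1\})$, $u\in BV^{\A}(\Omega)$ and open $A\subset\Omega$,
\begin{align}
\F(\chi,u;A)&=\int_A\fb(\chi,\A^au)\,dx+\int_{A\cap(J_\chi\cup J_u)}g(\chi^+,\chi^-,[u],\nu)\,d\HN\nonumber\\
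&\quad+\int_A\fb^{\,\infty}\Big(\chi,\frac{d\A^cu}{d|\A^cu|}\Big)\,d|\A^cu|.\label{rep}
\end{align}
Moreover:
\begin{itemize}
\item[i)] if $W_0$ and $W_1$ are coercive, then $\fb=\cQ f$;
\item[ii)] if $\A=E$ and $W_q$ is coercive, then $\fb(q,\cdot)=\cQ f(q,\cdot)$, whatever the other density is;
\item[iii)] $g\le K$, with equality if for every $\e\in(0,1)$ there is $C_\e$ such that
\begin{equation}\label{R}
(1-\e)(\cQ f)^\infty\le\cQ f+C_\e.
\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{R} is checked phase by phase. It holds for a bounded or a positively $1$-homogeneous density. For a coercive density it says only that the upper limit defining $(\cQ W_i)^\infty$ is a limit, and it follows from \eqref{rate} (see Subsection~\ref{sqc}). The statements of \cite{BMZ} are therefore special cases (see also Remark~\ref{compare}).

None of the hypotheses in i)--iii) can be omitted. Below, $\ell_\xi$ denotes any linear map with $\A\ell_\xi=\xi$.

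\begin{theorem}\label{sharp}
Let $0<\alpha<1$.
\begin{itemize}
\item[i)] Assume that $\A[\zeta]$ has constant rank for $\zeta\in\R^N\setminus\{0\}$, that $\bigcap_{\zeta\in\R^N}\ker\A[\zeta]=\{0\}$, and that $\A$ is not $\C$-elliptic. For $W_0(\xi)=|\xi|$ and $W_1(\xi)=\alpha|\xi|$ there is $w\in V$ such that
$$\F(0,\ell_w;Q)=\alpha|w|<|w|=\cQ f(0,w).$$
\item[ii)] If $\A=E$, $W_0(\xi)=|\tr\xi|$ and $W_1(\xi)=\alpha|\tr\xi|$, then $\fb(0,\xi)=\alpha|\tr\xi|$, whereas $\cQ f(0,\xi)=|\tr\xi|$.
\item[iii)] If $\A=E$, there are continuous densities with two-sided bounds of the form \eqref{old} for which $g\ne K$.
\end{itemize}
\end{theorem}

The condition on the kernels in Theorem~\ref{sharp}~i) only excludes components of $u$ on which $\A$ does not act. Among such non-degenerate operators of constant rank, \emph{coercive phases always relax independently in the bulk if and only if $\A$ is $\C$-elliptic}. For instance, for densities depending on the deviatoric strain this is true if $N\ge3$ and false if $N=2$.

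The main difficulty is that the strain may concentrate on the small set where $\chi_n\neq\chi$. In the arXiv version of \cite{BMZ} the perimeter is discarded in the bulk and Cantor lower bounds, and the phase is then frozen by means of the Biting Lemma. However, these bounds are false without the perimeter. For $\A=E$, $W_0=|\cdot|$ and $W_1=\frac12|\cdot|$, the strain of $x_1e_1$ can be placed in thin layers of phase $1$ of vanishing total volume. We therefore do not rely on the results of \cite{BMZ}. Instead, we prove in Proposition~\ref{remove} that strain concentrated on a set of small perimeter can be removed.

In case i) of Theorem~\ref{main}, $\F(\cdot,\cdot;\Omega)$ is infinite outside $BV\times BV^{\A}$, so \eqref{rep} describes it completely. Without coercivity it may be finite at other displacements too, and we make no claim about those.

Section~\ref{sprel} collects the known results we use. Section~\ref{saux} establishes locality properties of $\F$ and the removal of concentrations. Theorem~\ref{main} is proved in Section~\ref{smain}, where the bulk, Cantor and surface terms are treated in turn. Theorem~\ref{sharp} is proved in Section~\ref{sex}.

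\section{Preliminaries}\label{sprel}

We use the following notation.
\begin{itemize}
\item $B(x,r)$ is an open ball, $B_r:=B(0,r)$, $B:=B_1$ and $Q(x,r):=x+rQ$.
\item $\one_S$ is the characteristic function of $S$, and $|S|=\LN(S)$.
\item $\rho\in C_c^\infty(B)$ is a fixed non-negative function with integral one, and $\rho_\e:=\e^{-N}\rho(\cdot/\e)$.
\item $C$ denotes constants whose value may vary.
\end{itemize}
We also use Mihlin's theorem \cite[Theorem 6.2.7]{Gr}: a Fourier multiplier which is $0$-homogeneous and smooth away from the origin is bounded on $L^p$, $1<p<\infty$, and is of weak type $(1,1)$.

\subsection{BV Functions and Sets of Finite Perimeter}

Our reference is \cite{AFP}. If $\chi\in BV(\Omega;\{0,1\})$, then $J_\chi$ is countably rectifiable and $|D\chi|=\HN\lfloor J_\chi$. At $\HN$-a.e.\ point outside $J_\chi$ one of the sets $\{\chi=q\}$ has density one, and there we put $\chi=\chi^+=\chi^-=q$.

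We measure small sets by the Hausdorff content
$$\kappa(H):=\inf\Big\{\sum_ir_i^{N-1}:H\subset\bigcup_iB(x_i,r_i)\Big\}.$$
Clearly $|H|\le C\kappa(H)^{N/(N-1)}$, and the projection of $H$ onto a hyperplane has outer $\HN$ measure at most $C\kappa(H)$. If $G$ is a bounded set of finite perimeter and $G^{(1)}$ is the set of its points of density one, the boxing inequality \cite{Gu} gives
\begin{equation}\label{box}
\kappa(G^{(1)})\le C|D\one_G|(\R^N).
\end{equation}
Indeed, each point of $G^{(1)}$ is the centre of a ball half filled by $G$, and one applies the relative isoperimetric inequality and Vitali's covering lemma to these balls.

\begin{theorem}[{\cite[Theorem 3]{BFLM}}; see also \cite{ABr}]\label{part}
Let $O$ be a ball and let $\mathcal P(\psi;A)$ be defined for $\psi\in BV(O;\{0,1\})$ and open $A\subset O$. Suppose that $\mathcal P(\psi;\cdot)$ is the restriction of a Radon measure, that $\mathcal P(\cdot;A)$ is local and $L^1$-lower semicontinuous, and that $C^{-1}|D\psi|(A)\le\mathcal P(\psi;A)\le C|D\psi|(A)$. Then
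$$\mathcal P(\psi;A)=\int_{A\cap J_\psi}\gamma(x,\nu_\psi)\,d\HN,$$
where $\nu_\psi$ points towards $\{\psi=1\}$ and
$$\gamma(x,\nu)=\limsup_{\e\to0^+}\e^{1-N}\inf\big\{\mathcal P(\psi;x+\e Q_\nu):\psi=\chi_{1,0,\nu}(\cdot-x)\text{ near }\partial(x+\e Q_\nu)\big\}.$$
\end{theorem}

In particular, $\gamma$ does not depend on $x$ if $\mathcal P$ is translation invariant.

\subsection{Functions of Bounded $\A$-Variation}\label{sBVA}

Until the end of Section~\ref{smain}, $\A$ is $\C$-elliptic and $W_0,W_1$ are as in Theorem~\ref{main}. The following facts are taken from \cite[Sections 2 and 3]{BDG} and \cite[Theorem 1.1]{GR}.

\begin{theorem}\label{facts}
\begin{itemize}
\item[i)] For every open $A$ and $u\in BV^{\A}(A)$ there are $u_n\in C^\infty(A;\R^d)\cap W^{\A,1}(A)$ with $u_n\to u$ in $L^1(A)$ and $|\A u_n|(A)\to|\A u|(A)$.
\item[ii)] The kernel $\mathcal N$ of $\A$ is a finite-dimensional space of polynomials. For every $u\in BV^{\A}(B_r)$ there is $p\in\mathcal N$ with $\|u-p\|_{L^1(B_r)}\le Cr|\A u|(B_r)$.
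\item[iii)] $BV^{\A}(B)$ embeds compactly in $L^s(B;\R^d)$ for $1\le s<N/(N-1)$.
\end{itemize}
\end{theorem}

The next two statements are not new: for the dimensional estimate and the jump part in the $\C$-elliptic case, see \cite{AR}. We include their short derivation from \cite{ADHR,DPR}.

\begin{lemma}\label{alg}
For every $w\in V\setminus\{0\}$ there is $e\in S^{N-1}$ such that $w\notin\im\A[\zeta]$ for all $\zeta\in e^\perp$.
\end{lemma}

\begin{proof}
The complex matrices $X$ of rank at most one with $PX=w$ form an affine algebraic set. It is bounded, since $|\A[\zeta]z|\ge c|\zeta||z|$, and hence finite. So $w\in\im\A[\zeta]$ only for $\zeta$ on finitely many lines. Choose $e$ orthogonal to none of them.
\end{proof}

\begin{theorem}\label{structure}
Every $u\in BV^{\A}(\Omega)$ satisfies
$$\A u=\A^au\,\LN+\A[\nu][u]\,\HN\lfloor J_u+\A^cu,$$
where $J_u$ is countably rectifiable with normal $\nu$, $[u]:J_u\to\R^d\setminus\{0\}$, and $\A^cu$ is singular with respect to $\LN$ and vanishes on sets of $\sigma$-finite $\HN$ measure. For $|\A^cu|$-a.e.\ $x$,
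$$\lim_{r\to0^+}\frac{|\A u|(B(x,r))}{r^{N-1}}=0,\qquad\frac{d\A^cu}{d|\A^cu|}(x)\in\bigcup_{\zeta\in S^{N-1}}\im\A[\zeta].$$
\end{theorem}

\begin{proof}
Let $\Pi(\zeta)$ be the orthogonal projection onto $(\im\A[\zeta])^\perp$. As in \cite{VS}, $\mathbb B[\zeta]:=\det(\A[\zeta]^T\A[\zeta])\,\Pi(\zeta)$ is a homogeneous polynomial with $\ker\mathbb B[\zeta]=\im\A[\zeta]$ for $\zeta\neq0$, and the corresponding operator annihilates $\A u$. Lemma~\ref{alg} is the hypothesis $\Lambda_{\mathbb B}^{N-1}=\{0\}$ of \cite[Theorem 1.5]{ADHR}. That theorem says that the part of $\A u$ with positive upper $(N-1)$-density is an $\HN$-rectifiable measure with density in $\ker\mathbb B[\nu]$. Let $\A^cu$ be the rest of the singular part. It has zero $(N-1)$-density, so it vanishes on sets of finite $\HN$ measure. Its polar lies in $\bigcup_{\zeta\neq0}\ker\mathbb B[\zeta]$ by \cite[Theorem 1.1]{DPR}.
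\end{proof}

In $BV$ and $BD$, $J_u$ is the usual jump set up to an $\HN$-null set, and $[u]=u^+-u^-$. We put $[u]=0$ outside $J_u$, and we orient $J_\chi\cup J_u$ by a single normal $\nu$.

For Theorem~\ref{main}~ii) we need the Korn--Poincar\'e inequality of Chambolle, Conti \& Francfort \cite[Theorem 1]{CCF}. We use it with exponent one, after applying H\"older's inequality and passing from cubes to balls.

\begin{theorem}\label{CCF}
Let $\tau_N:=1/(2\sqrt N)$. For every $u\in SBD(B_r)$ there are a Borel set $\omega$ and an affine map $p$ with $Ep=0$ such that
$$|\omega|\le Cr\HN(J_u),\qquad\int_{B_{\tau_Nr}\setminus\omega}|u-p|\,dx\le Cr\int_{B_r}|E^au|\,dx,\qquad C=C(N).$$
\end{theorem}

\subsection{Notions of Quasiconvexity}\label{sqc}

The function $\cQ f(q,P\,\cdot)$ is the usual quasiconvex envelope of $f(q,P\,\cdot)$, see \cite{D}. As it has linear growth, $\cQ f(q,\cdot)$ is Lipschitz. We fix a Lipschitz constant $L$ valid for $q=0,1$. For every cube $D$ and every Lipschitz map $v$ vanishing outside $D$,
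\begin{equation}\label{qc}
|D|\,\cQ f(q,\xi)\le\int_Df(q,\xi+\A v)\,dx.
\end{equation}
By \eqref{growth}, the integrals of $f(\theta,h)$ and $\cQ f(\theta,h)$ over a bounded set are continuous under $L^1$ convergence of $(\theta,h)$.

We now justify the comments on \eqref{R}. If $W$ is bounded then $(\cQ W)^\infty=0$, and if $W$ is positively $1$-homogeneous then so is $\cQ W$. Let $W$ be coercive. If $\cQ W(t\xi)/t$ converges for all $\xi$, the convergence is uniform on the unit sphere by the Lipschitz bound. This gives \eqref{R}, because $(\cQ W)^\infty(\xi)\ge\alpha|\xi|$. The converse is immediate. Finally, \eqref{rate} implies $(1-\e)W^\infty-C_\e\le W\le(1+\e)W^\infty+C_\e$. Taking envelopes, we find that $\cQ W(t\xi)/t\to\cQ(W^\infty)(\xi)$.

\section{Auxiliary Results}\label{saux}

\subsection{Locality of the Relaxed Functional}

By diagonalisation, the infimum in \eqref{relax} is attained and $\F(\cdot,\cdot;A)$ is $L^1$-lower semicontinuous. Also, $\F$ is invariant under translations in $x$ and under the addition of constants to $u$.

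\begin{proposition}\label{basic}
The functional $\F$ does not change if $f$ is replaced by $\cQ f$. For $\chi\in BV(A;\{0,1\})$ and $u,v\in BV^{\A}(A)$,
\begin{align}
|\F(\chi,u;A)-\F(\chi,v;A)|&\le L|\A(u-v)|(A),\label{lip}\\
\F(\chi,u;A)&\le\beta|A|+L|\A u|(A)+|D\chi|(A).\label{upper}
\end{align}
\end{proposition}

\begin{proof}
Let $(\chi,u)$ be admissible and let $\e>0$. At a Lebesgue point $x$ of $(\chi,\A u)$, choose $\varphi_x$ which realises $\cQ f(\chi(x),\A u(x))$ in \eqref{Qf} up to $\e/2$. Put $\varphi_{x,r}:=r\varphi_x((\cdot-x)/r)$. For all small $r$ we have $|\varphi_{x,r}|\le\e$ and
$$\int_{Q(x,r)}f(\chi,\A u+\A\varphi_{x,r})\,dy\le\int_{Q(x,r)}\big(\cQ f(\chi,\A u)+\e\big)\,dy.$$
By Vitali's theorem we can select finitely many disjoint such cubes in $A$, outside which the integral of $f(\chi,\A u)$ is less than $\e$. We add the corresponding $\varphi_{x,r}$ to $u$ and let $\e\to0$. This gives $\F(\chi,u;A)\le\int_A\cQ f(\chi,\A u)\,dx+|D\chi|(A)$, and the first assertion follows by lower semicontinuity.

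For \eqref{lip}, work with $\cQ f$ and add to an optimal sequence for $(\chi,v)$ the approximations of $u-v$ from Theorem~\ref{facts}~i). Then exchange $u$ and $v$. Taking $v=0$ gives \eqref{upper}.
\end{proof}

The next lemma is De Giorgi's slicing argument. As in \cite{FM}, the number of slices is chosen after the functions, so no coercivity is needed.

\begin{lemma}\label{glue}
Let $A'\subset\subset A''$ and $D$ be bounded open sets. There are a compact set $S\subset A''$ and a constant $M$ with the following property. Given $\e>0$ and admissible pairs $(\chi,u)$ on $A''$ and $(\theta,v)$ on $D$, there is an admissible pair $(\eta,w)$ on $A'\cup D$ such that
$$F(\eta,w;A'\cup D)\le F(\chi,u;A'')+F(\theta,v;D)+M\int_{A''\cap D}\big(|u-v|+|\chi-\theta|\big)\,dx+\e.$$
It equals $(\chi,u)$ on $A'$ and $(\theta,v)$ on $D\setminus S$. At all other points $\eta\in\{\chi,\theta\}$ and $w$ is a convex combination of $u$ and $v$.
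\end{lemma}

\begin{proof}
Take $\phi\in C_c^\infty(A'';[0,1])$ with $\phi=1$ on $A'$, and let $S$ be its support. Fix $k\in\mathbb N$. For $s\in(0,1)$ let $j:=\lceil ks\rceil$ and
$$\phi_j:=\min\{1,(k\phi-j+1)^+\},\qquad w_s:=\phi_ju+(1-\phi_j)v,\qquad\eta_s:=\chi\one_{\{\phi>s\}}+\theta\one_{\{\phi\le s\}}.$$
Outside $S_j:=D\cap\{j-1<k\phi<j\}$, the pair $(\eta_s,\A w_s)$ equals $(\chi,\A u)$ or $(\theta,\A v)$ almost everywhere. Hence, by \cite[Theorem 3.84]{AFP}, for a.e.\ $s$ the energy of $(\eta_s,w_s)$ exceeds $F(\chi,u;A'')+F(\theta,v;D)$ by at most
$$\beta\int_{S_j}\big(1+|\A u|+|\A v|+Ck|\nabla\phi||u-v|\big)\,dx+\int_{D\cap\{\phi=s\}}|\chi-\theta|\,d\HN.$$
By the coarea formula, the integral of this quantity over $s\in(0,1)$ is at most
$$\frac\beta k\int_{A''\cap D}(1+|\A u|+|\A v|)\,dx+C\|\nabla\phi\|_\infty\int_{A''\cap D}\big(|u-v|+|\chi-\theta|\big)\,dx.$$
Choose $k$ so that the first term is less than $\e$, and then a suitable $s$.
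\end{proof}

\begin{proposition}\label{measure}
For $\chi\in BV(\Omega;\{0,1\})$ and $u\in BV^{\A}(\Omega)$, the set function $\F(\chi,u;\cdot)$ extends to a finite Radon measure on $\Omega$.
\end{proposition}

\begin{proof}
We omit $(\chi,u)$ from the notation. The set function is increasing, and superadditive on disjoint open sets. Lemma~\ref{glue}, applied to optimal sequences, gives $\F(A'\cup D)\le\F(A'')+\F(D)$. If $S\subset A'\subset\subset A''\subset\subset A$ with $S$ compact, it follows that $\F(A)\le\F(A'')+\F(A\setminus S)$. By \eqref{upper}, $\F$ is therefore inner regular. Every open set compactly contained in $A\cup D$ lies in $A'\cup D$ for some $A'\subset\subset A$, so $\F$ is also subadditive. The De Giorgi--Letta criterion \cite[Theorem 1.53]{AFP} now applies.
\end{proof}

We use the same symbol for the extension. By outer regularity, \eqref{lip} and \eqref{upper} hold for all Borel sets. The following is the counterpart of \eqref{lip} for the phase variable.

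\begin{proposition}\label{local}
Let $\chi,\chi'\in BV(\Omega;\{0,1\})$ and $u\in BV^{\A}(\Omega)$. Let $Z$ be the set of points of $\Omega$ where $\{\chi\ne\chi'\}$ has density zero. Then $\F(\chi,u;\cdot)\lfloor Z=\F(\chi',u;\cdot)\lfloor Z$.
\end{proposition}

\begin{proof}
Put $\psi:=|\chi-\chi'|$, $\psi_\e:=\psi*\rho_\e$ and $\mu_0:=\beta\LN+L|\A u|+|D\chi|+|D\chi'|$. Let $A\subset\subset\Omega$ be open. By the coarea formula there is $s_\e\in(\frac14,\frac34)$ such that $G_\e:=\{\psi_\e>s_\e\}$ has perimeter at most $2\int_A|\nabla\psi_\e|\,dx$ in $A$. Let $\chi_\e$ equal $\chi'$ in $G_\e$ and $\chi$ elsewhere. Then $\chi_\e\to\chi'$ in $L^1(A)$, and $\chi_\e=\chi$ on the open set $A\cap\{\psi_\e<\frac14\}$. Using \eqref{upper} on the rest of $A$, we get
$$\F(\chi_\e,u;A)\le\F(\chi,u;A)+\mu_0\big(A\cap\{\psi_\e\ge\tfrac14\}\big)+2\int_A|\nabla\psi_\e|\,dx.$$
Since $\psi_\e\to0$ at every point of $Z$, Fatou's lemma and lower semicontinuity yield
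$$\F(\chi',u;A)\le\F(\chi,u;A)+\mu_0(A\setminus Z)+2|D\psi|(\overline A).$$
Let $A$ decrease to a compact set $S\subset Z$. As $|D\psi|(Z)=0$, we obtain $\F(\chi',u;S)\le\F(\chi,u;S)$. Inner regularity and symmetry finish the proof.
\end{proof}

\subsection{Removal of Concentrations on Sets of Small Content}

We shall smooth a function near a set $H$ of small content, at a variable scale $\delta(x)$. The scale is chosen so that $H$ still looks small in every ball $B(x,\delta(x))$.

\begin{lemma}\label{scale}
Let $0<\e\le\frac14$ and $0<\eta<1$. Let $H$ be bounded, with $\kappa(H)<\sigma^{N-1}$. There is an $\e$-Lipschitz function $\delta:\R^N\to[0,+\infty)$ such that $U:=\{\delta>0\}$ satisfies
\begin{equation}\label{U}
H\subset U\subset H+B_{C\sigma},\qquad\kappa(U)<(C\sigma)^{N-1},
\end{equation}
with $C=C(N,\e,\eta)$, and
\begin{equation}\label{thin}
\kappa\big(H\cap B(x,\delta(x))\big)\le\eta\,\delta(x)^{N-1}\qquad\text{for all }x\in U.
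\end{equation}
\end{lemma}

\begin{proof}
We may assume that $H\neq\emptyset$. Cover $H$ by balls $B(x_i,r_i)$ which meet it and satisfy $\sum r_i^{N-1}<\sigma^{N-1}$. Let $\mathfrak m$ be the sum of the point masses $r_i^{N-1}$ at $x_i$. Call $B(y,r)$ \emph{heavy} if $\mathfrak m(B(y,r))>\eta(r/3)^{N-1}$. Each $B(x_i,r_i)$ is heavy. Every heavy ball contains some $x_i$ and has radius at most $C\sigma$. Define
$$\delta(x):=\sup\{(r-\e|x-y|)^+:B(y,r)\text{ heavy}\}.$$
Then $U$ is the union of the balls $B(y,r/\e)$ with $B(y,r)$ heavy, which gives the inclusions in \eqref{U}. By Vitali's lemma there are disjoint heavy balls whose dilates by a factor $C/\e$ cover $U$. Hence $\kappa(U)\le C\mathfrak m(\R^N)$.

Let $x\in U$ and $\delta:=\delta(x)$. If $B(x_i,r_i)$ meets $B(x,\delta)$, then $\delta\ge r_i-\e(r_i+\delta)$. So $r_i\le2\delta$ and $x_i\in B(x,3\delta)$. The ball $B(x,3\delta)$ is not heavy, since otherwise $\delta\ge3\delta$. This proves \eqref{thin}.
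\end{proof}

The next lemma shows that averaging cancels a fixed fraction of the strain carried by a set of small content. The compactness argument in its proof, by projection and a weak type estimate, comes from \cite{DPR,ADHR}.

\begin{lemma}\label{cancel}
There is $c\in(0,1)$ such that, for all Lipschitz $u:B\to\R^d$ and all Borel sets $H\subset B$ with $\kappa(H)\le c$,
$$\Big|\int_B\rho\,\A u\,dx\Big|\le(1-c)\int_B\rho|\A u|\,dx+\frac c{2|B|}\int_B|\A u|\,dx+\frac1c\int_{B\setminus H}|\A u|\,dx.$$
\end{lemma}

\begin{proof}
Suppose that the inequality fails for $c=1/n$ and some $u_n$, $H_n$. Normalise so that $\int\rho|\A u_n|\,dx=1$. The left-hand side is then at most one, so
$$\int_B|\A u_n|\,dx\le2|B|,\qquad\int_{B\setminus H_n}|\A u_n|\,dx\to0.$$
Moreover, along a subsequence, $\int\rho\,\A u_n\,dx\to w$ with $|w|=1$. From $\big|\xi-w|\xi|\big|^2=2|\xi|(|\xi|-w\cdot\xi)$ and the Cauchy--Schwarz inequality we get $\int\rho\big|\A u_n-w|\A u_n|\big|\,dx\to0$. After subtracting elements of $\mathcal N$, Theorem~\ref{facts} allows us to assume that $u_n\to u$ in $L^s(B)$ for some $s>1$. Consequently,
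$$R_n:=\A(\rho u_n)-w\rho|\A u_n|\to R:=\A[\nabla\rho]u\quad\text{in }L^1(\R^N),\qquad R\in L^s(\R^N).$$

Choose $e$ as in Lemma~\ref{alg}. Let $m_n$, $r_n$, $r$ be the functions on $e^\perp$ obtained by integrating $\rho|\A u_n|$, $R_n$, $R$ along lines parallel to $e$. Then $r_n\to r$ in $L^1(e^\perp)$ and $r_n,r\in L^s(e^\perp)$. For $\zeta\in e^\perp$, the vector $w\,\widehat m_n(\zeta)+\widehat r_n(\zeta)$ is the Fourier transform of $\A(\rho u_n)$ at $\zeta$. It therefore lies in the complexification of $\im\A[\zeta]$. With $\Pi$ as in the proof of Theorem~\ref{structure}, the function $b(\zeta):=\Pi(\zeta)w/|\Pi(\zeta)w|^2$ is smooth and $0$-homogeneous on $e^\perp\setminus\{0\}$, and
$$\widehat m_n=-b\cdot\widehat r_n.$$
Thus $m_n=Tr_n$ for a Mihlin multiplier $T$, and $Tr\in L^s(e^\perp)$. The weak type estimate gives $m_n\to Tr$ in measure. Since $\widehat r_n\to\widehat r$ uniformly, this convergence also holds in distributions.

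On the other hand, the projection of $H_n$ onto $e^\perp$ lies in an open set of measure at most $C/n$, and the integral of $m_n$ outside this set tends to zero. So $m_n\to0$ in measure. It follows that $Tr=0$, and hence $m_n\to0$ in distributions. This is impossible, because each $m_n$ is supported in the unit ball and has integral one.
\end{proof}

\begin{proposition}\label{step}
There are $\lambda\in[0,1)$ and $C>0$, depending only on $\A$, with the following property. Let $u:\R^N\to\R^d$ be Lipschitz and let $H$ be a bounded Borel set with $\kappa(H)<\sigma^{N-1}$. Then there are an open set $U$ satisfying \eqref{U} and a Lipschitz map $v$, equal to $u$ outside $U$, such that
\begin{equation}\label{contr}
\int_U|\A v|\,dx\le\lambda\int_H|\A u|\,dx+C\int_{U\setminus H}|\A u|\,dx.
\end{equation}
If $\A=E$, one can take $\lambda=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: general $\A$.} Let $c$ be as in Lemma~\ref{cancel}, and let $m\ge1$ bound the degrees of the elements of $\mathcal N$. For multi-indices $1\le|\gamma|\le m$, choose $\phi_\gamma\in C_c^\infty(B)$ with $\int\phi_\gamma y^{\gamma}\,dy=1$ and all other moments of orders $0,\dots,m$ equal to zero. For $R>1$ put
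$$\widetilde\rho(y):=\rho(y)-\sum_{1\le|\gamma|\le m}\Big(\int\rho(x)x^\gamma\,dx\Big)R^{-N-|\gamma|}\phi_\gamma(y/R).$$
This kernel belongs to $C_c^\infty(B_R)$, has integral one, and its moments of orders $1,\dots,m$ vanish. Fix $R$ so large that $\|\widetilde\rho-\rho\|_{L^1}\le c/8$.

Apply Lemma~\ref{scale} with $\eta=c$ and a number $\e<1/R$ to be chosen. For $y\in B_R$, the map $\Psi_y(x):=x+\delta(x)y$ is a bi-Lipschitz bijection of $\R^N$, with Jacobian $1+y\cdot\nabla\delta\ge1-\e R$. It fixes every point outside $U$, so $\Psi_y(U)=U$. Define
$$v(x):=\int\widetilde\rho(y)\,u(\Psi_y(x))\,dy.$$
Then $v$ is Lipschitz and equals $u$ outside $U$. For $x\in U$ write $u_x(y):=u(x+\delta(x)y)/\delta(x)$. By the chain rule, for a.e.\ $x\in U$,
$$\A v(x)=\int\widetilde\rho\,\A u_x\,dy+\A[\nabla\delta(x)]\int\widetilde\rho(y)\,\nabla u_x(y)\,y\,dy.$$
By the moment conditions, the last integral does not change if we subtract any $p\in\mathcal N$ from $u_x$. After an integration by parts, Theorem~\ref{facts}~ii) bounds it by $C_R\int_{B_R}|\A u_x|\,dy$. By \eqref{thin}, Lemma~\ref{cancel} applies to $u_x$ and the set $B\cap(H-x)/\delta(x)$. We obtain
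$$|\A v(x)|\le\int\omega(y)\,|\A u|(\Psi_y(x))\,dy+\frac1c\int_B\big(\one_{\R^N\setminus H}|\A u|\big)(\Psi_y(x))\,dy,$$
where
$$\omega:=(1-c)\rho+\frac c{2|B|}\one_B+|\widetilde\rho-\rho|+C_R\,\e\,\one_{B_R}.$$
Choose $\e$ so small that $\int\omega\,dy\le1-c/4$ and $\lambda:=(1-c/4)/(1-\e R)<1$. We integrate over $x\in U$ and change variables for each fixed $y$. This gives
$$\int_U|\A v|\,dx\le\lambda\int_U|\A u|\,dx+C\int_{U\setminus H}|\A u|\,dx,$$
and hence \eqref{contr}.

\emph{Step 2: $\A=E$.} We patch together the rigid motions given by Theorem~\ref{CCF} on a Whitney covering, in the spirit of \cite{CCI,CCS}. Apply Lemma~\ref{scale} with $\e=\frac14$ and a small $\eta=\eta(N)$. By Vitali's lemma there are points $x_j\in U$ with the following property. With
$$\delta_j:=\delta(x_j),\qquad B^j:=B(x_j,\tau_N\delta_j),\qquad\widehat B^j:=B(x_j,\delta_j),$$
the concentric balls $\frac1{10}B^j$ are disjoint and the balls $\frac12B^j$ cover $U$. On $\widehat B^j$ we have $\frac34\delta_j\le\delta\le\frac54\delta_j$. So the balls $\widehat B^j$ lie in $U$, intersecting ones have comparable radii, and each meets at most $C(N)$ others. Take a partition of unity $\psi_j\in C_c^\infty(\frac34B^j)$ on $U$ with $|\nabla\psi_j|\le C/\delta_j$.

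By \eqref{thin}, $H\cap\widehat B^j$ lies in a union of balls $G_j$ with perimeter at most $C\eta\delta_j^{N-1}$ and volume at most $C\eta\delta_j^N$. Apply Theorem~\ref{CCF} to $u\one_{\R^N\setminus G_j}$ in $\widehat B^j$, and add $G_j$ to the exceptional set. We get rigid motions $p_j$ and sets $\omega_j$ such that
\begin{equation}\label{pj}
|\omega_j|\le C\eta\delta_j^N,\qquad\int_{B^j\setminus\omega_j}|u-p_j|\,dx\le C\delta_jI_j,\qquad I_j:=\int_{\widehat B^j\setminus H}|Eu|\,dx.
\end{equation}
If $\frac34B^j$ meets $\frac34B^k$, then $B^j\cap B^k$ contains a ball of radius $\frac14\tau_N\min\{\delta_j,\delta_k\}$. Fix $\eta$ so small that at least half of this ball lies outside $\omega_j\cup\omega_k$.

For an affine map $p$ and a set $S\subset B^j$ with $|S|\ge c_1\delta_j^N$, we have the elementary bound
\begin{equation}\label{aff}
\sup_{B^j}|p|+\delta_j|\nabla p|\le C(N,c_1)\,\delta_j^{-N}\int_S|p|\,dx.
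\end{equation}
Apply \eqref{aff} and \eqref{pj} to $p_j-u(x_j)$. We get $|p_j-u|\le C\delta_j\Lip(u)$ on $B^j$ and $|\nabla p_j|\le C\Lip(u)$. By bounded overlap,
$$v:=u+\sum_j\psi_j(p_j-u)$$
is Lipschitz. It equals $u$ outside $U$ and $\sum_j\psi_jp_j$ in $U$. Next, whenever $\frac34B^j$ meets $\frac34B^k$, \eqref{aff} and \eqref{pj} give $\int_{B^j}|p_k-p_j|\,dx\le C\delta_j(I_j+I_k)$. On $\frac12B^j$, $Ev$ is the symmetric part of $\sum_k(p_k-p_j)\otimes\nabla\psi_k$. Summing over $j$, we conclude that
$$\int_U|Ev|\,dx\le C\sum_jI_j\le C\int_{U\setminus H}|Eu|\,dx.$$
\end{proof}

\begin{proposition}\label{remove}
Let $\lambda,u,H,\sigma$ be as in Proposition~\ref{step}, with $u$ compactly supported, and let $k\ge1$ be an integer. There are an open set $U$ and a Lipschitz map $v$, equal to $u$ outside $U$, such that $H\subset U\subset H+B_{C_k\sigma}$, $|U|\le C_k\sigma^N$ and
$$\int_U|\A v|\,dx\le\frac Ck\Big(\lambda\int_H|\A u|\,dx+\int_{\R^N\setminus H}|\A u|\,dx\Big).$$
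Here $C$ depends only on $\A$, and $C_k$ only on $\A$ and $k$.
\end{proposition}

\begin{proof}
Start from $(H_0,u_0):=(H,u)$, and let $(H_{j+1},u_{j+1})$ be the pair $(U,v)$ which Proposition~\ref{step} associates with $(H_j,u_j)$. The sets $H_j$ increase and, by \eqref{U}, satisfy the required bounds for $j\le k$. Also, $u_j=u$ outside $H_j$, so $\A u_j=\A u$ a.e.\ there. Hence the numbers $a_j:=\int_{H_j}|\A u_j|\,dx$ satisfy
$$a_{j+1}\le\lambda a_j+C\int_{H_{j+1}\setminus H_j}|\A u|\,dx.$$
Summation gives $(1-\lambda)\sum_{j=1}^ka_j\le\lambda a_0+C\int_{\R^N\setminus H}|\A u|\,dx$. Take the index $j\in\{1,\dots,k\}$ for which $a_j$ is smallest.
\end{proof}

\section{Proof of the Main Theorem}\label{smain}

Fix $\chi\in BV(\Omega;\{0,1\})$ and $u\in BV^{\A}(\Omega)$. By \eqref{upper}, $\F(\chi,u;\cdot)$ is absolutely continuous with respect to the sum of the mutually singular measures $\LN$, $|\A^cu|$ and $\HN\lfloor(J_\chi\cup J_u)$. We compute the three densities.

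Let $Z_q$ be the set where $\{\chi=q\}$ has density one. The complement of $Z_0\cup Z_1$ is negligible for $\LN+|\A^cu|$, and Proposition~\ref{local} gives
\begin{equation}\label{freeze}
\F(\chi,u;\cdot)\lfloor Z_q=\F(q,u;\cdot)\lfloor Z_q.
\end{equation}
For the bulk and Cantor terms it is therefore enough to consider $\chi\equiv q$.

\subsection{The Bulk Term}

\begin{proposition}\label{bulk}
We have $\F(q,\ell_\xi;\cdot)=\fb(q,\xi)\LN$. The function $\fb(q,\cdot)$ is $L$-Lipschitz, $\fb\le\cQ f$, and
$$\frac{d\F(\chi,u;\cdot)}{d\LN}=\fb(\chi,\A^au)\qquad\LN\text{-a.e.\ in }\Omega.$$
\end{proposition}

\begin{proof}
The measure $\F(q,\ell_\xi;\cdot)$ is translation invariant, so it equals $\gamma\LN$ for some $\gamma\ge0$. Take almost optimal pairs $(\theta_n,\varphi_n)$ in \eqref{fbar} with $\delta=1/n$. By the isoperimetric inequality, $(\theta_n,\ell_\xi+\varphi_n)\to(q,\ell_\xi)$ in $L^1(Q)$. Hence $\gamma\le\fb(q,\xi)$.

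Conversely, let $0<r<\frac12$. Join an optimal sequence for $\F(q,\ell_\xi;rQ)$ to $(q,\ell_\xi)$ by Lemma~\ref{glue}, with $A''=rQ$, $A'=r(1-r)Q$ and $D=rQ\setminus r(1-2r)\overline Q$. We obtain pairs $(\eta_n,w_n)$, equal to $(q,\ell_\xi)$ near $\partial(rQ)$, with $w_n\to\ell_\xi$ in $L^1$ and $\limsup_nF(\eta_n,w_n;rQ)\le r^N(\gamma+Cr)$. Put $\theta_n(y):=\eta_n(ry)$ and $\varphi_n(y):=(w_n-\ell_\xi)(ry)/r$. Then $\varphi_n\to0$ in $L^1(Q)$ and
$$\limsup_{n\to+\infty}\Big(\int_Qf(\theta_n,\xi+\A\varphi_n)\,dy+\frac1r|D\theta_n|(Q)\Big)\le\gamma+Cr.$$
By mollification we may take $\varphi_n\in C_c^\infty(Q;\R^d)$. For any $\delta>0$, these pairs compete in \eqref{fbar} once $r$ is small and $n$ is large. Thus $\fb(q,\xi)\le\gamma$.

The Lipschitz bound and the inequality $\fb\le\cQ f$ now follow from Proposition~\ref{basic}. By \eqref{lip}, for a.e.\ $x$ and all $\xi$ in a countable dense subset of $V$,
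$$\Big|\frac{d\F(q,u;\cdot)}{d\LN}(x)-\fb(q,\xi)\Big|\le L|\A^au(x)-\xi|.$$
Let $\xi\to\A^au(x)$ and use \eqref{freeze}.
\end{proof}

\begin{proposition}\label{ident}
Assertions i) and ii) of Theorem~\ref{main} hold.
\end{proposition}

\begin{proof}
We have to show that $\cQ f(q,\xi)\le\fb(q,\xi)$. Take $(\theta_n,\varphi_n)$ as in \eqref{fbar}, with $|D\theta_n|(Q)\to0$ and $\int_Qf(\theta_n,\xi+\A\varphi_n)\,dx\to\fb(q,\xi)$. Extend $\varphi_n$ by zero, and let $H_n:=\{x\in Q:\theta_n(x)\ne q\}^{(1)}$. By \eqref{box}, $\kappa(H_n)\to0$.

In case i), $\A\varphi_n$ is bounded in $L^1(Q)$. In case ii), it is bounded in $L^1(Q\setminus H_n)$ and we can take $\lambda=0$. So in both cases
$$M:=\sup_n\Big(\lambda\int_{H_n}|\A\varphi_n|\,dx+\int_{\R^N\setminus H_n}|\A\varphi_n|\,dx\Big)<+\infty.$$
Fix $k$, and let $U_n,v_n$ be given by Proposition~\ref{remove} for $H_n,\varphi_n$. Then $|U_n|\to0$, and $v_n$ vanishes outside a cube $Q_n\supset Q\cup U_n$ with $|Q_n|\to1$. Almost everywhere in $Q\setminus U_n$ we have $\theta_n=q$ and $\A v_n=\A\varphi_n$. By \eqref{qc} and \eqref{growth},
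$$|Q_n|\,\cQ f(q,\xi)\le\int_Qf(\theta_n,\xi+\A\varphi_n)\,dx+\beta(1+|\xi|)\big(|Q_n\setminus Q|+|U_n|\big)+\frac{\beta CM}k.$$
Let $n\to+\infty$ and then $k\to+\infty$.
\end{proof}

\subsection{The Cantor Term}

In this subsection we write $\mu:=\A u$, $w(x):=\frac{d\mu}{d|\mu|}(x)$ and $\gamma(x):=\frac{d\F(q,u;\cdot)}{d|\mu|}(x)$.

\begin{proposition}\label{Cup}
For $|\A^cu|$-a.e.\ $x$ we have $\gamma(x)\le\fb^{\,\infty}(q,w(x))$.
\end{proposition}

\begin{proof}
Fix $\xi\in V$ and $\eta>0$. There is $C$ such that $\fb(q,t\xi)\le C+(\fb^{\,\infty}(q,\xi)+\eta)t$ for all $t\ge0$. Since $\mu*\rho_\e=\xi\,(|\mu|*\rho_\e)+((w-\xi)|\mu|)*\rho_\e$, the Lipschitz bound gives
$$\fb(q,\mu*\rho_\e)\le\mu_1*\rho_\e,\qquad\mu_1:=C\LN+\big(\fb^{\,\infty}(q,\xi)+\eta+L|w-\xi|\big)|\mu|.$$
By Proposition~\ref{bulk} and lower semicontinuity, for every open $A\subset\subset\Omega$,
$$\F(q,u;A)\le\liminf_{\e\to0^+}\int_A\fb(q,\mu*\rho_\e)\,dx\le\mu_1(\overline A).$$
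Letting $A$ decrease to compact sets, we find that $\F(q,u;\cdot)\le\mu_1$. Hence $\gamma\le\fb^{\,\infty}(q,\xi)+\eta+L|w-\xi|$ holds $|\A^cu|$-a.e. Now let $\eta\to0$, and let $\xi$ run through a countable dense set.
\end{proof}

For the opposite inequality we cut out a small piece of $u$ and build an affine map from many overlapping copies of it. The singular parts of the copies are mutually singular, so their energies add. The absolutely continuous parts, which are created by the cut-off, are cancelled by a laminate. No description of the blow-ups of $u$ is needed.

\begin{proposition}\label{Clow}
For $|\A^cu|$-a.e.\ $x$ we have $\gamma(x)\ge\fb^{\,\infty}(q,w(x))$.
\end{proposition}

\begin{proof}
We take the point under consideration as the origin, and write $w:=w(0)$, $\gamma:=\gamma(0)$ and $m_r:=|\mu|(B_r)$. By Theorem~\ref{structure} and Besicovitch's differentiation theorem, we may assume that $w=\A[\nu]z$ for some $\nu\in S^{N-1}$, $z\in\R^d$, and that, as $r\to0$,
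\begin{equation}\label{pt}
\begin{gathered}
\frac{m_r}{r^{N-1}}\to0,\qquad\frac{m_r}{r^N}\to+\infty,\qquad\frac{\F(q,u;B_r)}{m_r}\to\gamma,\\
\big|\mu-w|\mu|\big|(B_r)+\int_{B_r}|\A^au|\,dx=o(m_r).
\end{gathered}
\end{equation}
Fix $\tau\in(0,1)$ and $\eta,s>0$. Since $m_r/r^N\to+\infty$, there is a sequence $r\to0$ with $m_{\tau r}\ge\tau^Nm_r$. All limits below are taken along a subsequence of it.

\emph{Step 1: one copy.} Take $\phi\in C_c^\infty(B;[0,1])$ with $\phi=1$ on $B_\tau$, and $p_r\in\mathcal N$ with $\|u-p_r\|_{L^1(B_r)}\le Crm_r$. Put
$$\varphi_r:=\phi(\cdot/r)(u-p_r)\in BV^{\A}(\R^N).$$
The singular part of $\A\varphi_r$ is that of $\phi(\cdot/r)\mu$. By \eqref{lip} and \eqref{upper}, every bounded Borel set $Z$ with $|Z|=0$ satisfies
\begin{equation}\label{copy}
\F(q,\varphi_r;Z)\le\F(q,u;B_r)+L|\mu|(B_r\setminus B_{\tau r})\le m_r\big(\gamma+L(1-\tau^N)+o(1)\big).
\end{equation}
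The maps $y\mapsto r^{N-1}(u-p_r)(ry)/m_r$ are bounded in $BV^{\A}(B)$, so we may assume that they converge in $L^1(B)$ to some $u_0$. By \eqref{pt},
\begin{equation}\label{G}
\frac{r^N}{m_r}(\A^a\varphi_r)(r\,\cdot)\to G:=\A[\nabla\phi]u_0\qquad\text{in }L^1(\R^N).
\end{equation}
Since $\A\varphi_r(\R^N)=0$, we have
$$\int G\,dy=-\lim\frac1{m_r}\int\phi(x/r)\,d\mu=-\vartheta w\qquad\text{for some }\vartheta\in[\tau^N,1].$$

\emph{Step 2: averaging.} As $R\to+\infty$, the function $R^{-N}(G*\one_{RQ_\nu}+\vartheta w\one_{RQ_\nu})$ tends to zero in $L^1(\R^N)$. Indeed, it is bounded by $CR^{-N}$ and vanishes at distance greater than one from $\partial(RQ_\nu)$. We approximate the convolution by Riemann sums, using the continuity of translations in $L^1$. This gives $R$, $n$ and points $y_1,\dots,y_n$, all independent of $r$, such that
\begin{equation}\label{avg}
\Big\|\frac1n\sum_{i=1}^nG(\cdot-y_i)+\frac{\vartheta w}{R^N}\one_{RQ_\nu}\Big\|_{L^1(\R^N)}<\eta.
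\end{equation}
The set $Y$ of $n$-tuples satisfying \eqref{avg} is open. Put $T_r:=\vartheta nm_r/(Rr)^N$. By \eqref{G}, uniformly for $x\in\R^N$ and $(y_i)\in Y$,
\begin{equation}\label{brick}
\Big\|\sum_{i=1}^n\A^a\varphi_r(\cdot-x-ry_i)+T_rw\one_{x+RrQ_\nu}\Big\|_{L^1(\R^N)}\le nm_r(\eta+o(1)).
\end{equation}

\emph{Step 3: lamination.} Let $h_r:=RrT_r/s$. By \eqref{pt}, $h_r\to0$, and $h_r\ge Rr$ for small $r$. Consider the lattice generated by $Rr\nu_1,\dots,Rr\nu_{N-1},h_r\nu$. The cubes $x+RrQ_\nu$ centred at its points are disjoint. Up to a null set, they fill a periodic family $S_r$ of slabs orthogonal to $\nu$, with volume fraction $s/T_r$. Hence there is a Lipschitz map $l_r(x)=k_r(x\cdot\nu)z$ such that $\A l_r=T_rw\one_{S_r}$ and $l_r(x)\to s(x\cdot\nu)z$ uniformly.

Let $X_r$ be the set of lattice points whose cube meets $Q$. A lattice cell has volume $\vartheta nm_r/s$, and its diameter tends to zero. Therefore
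\begin{equation}\label{count}
nm_r\,\#X_r\le s/\vartheta+o(1).
\end{equation}
For each $x\in X_r$ choose $(y_{x,i})_i\in Y$, and set
$$v_r:=l_r+\sum_{x\in X_r}\sum_{i=1}^n\varphi_r(\cdot-x-ry_{x,i}).$$
If a finite measure $\sigma\geq0$ is concentrated on a Lebesgue null set $Z$, then $\sigma(Z+y)=0$ for a.e.\ $y$, by Fubini's theorem. As $Y$ is open, we can thus choose the $y_{x,i}$ so that the singular parts of the measures $\A\varphi_r(\cdot-x-ry_{x,i})$ are concentrated on pairwise disjoint Lebesgue null Borel sets $Z_{x,i}$.

On $Z_{x,i}$ the measure $\A v_r$ agrees with that of the corresponding copy. By \eqref{lip} and translation invariance, $\F(q,v_r;Q\cap Z_{x,i})$ is at most the right-hand side of \eqref{copy}. On the rest of $Q$ we use \eqref{upper} and \eqref{brick}. Altogether,
$$\F(q,v_r;Q)\le\beta+nm_r\,\#X_r\,\big(\gamma+L(1-\tau^N)+L\eta+o(1)\big).$$
By \eqref{count}, $\|v_r-l_r\|_{L^1}\le Cr\,nm_r\,\#X_r\to0$. Lower semicontinuity and Proposition~\ref{bulk} now give
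$$\fb(q,sw)\le\beta+s\tau^{-N}\big(\gamma+L(1-\tau^N)+L\eta\big).$$
Let $\eta\to0$ and $\tau\to1$. Then divide by $s$ and let $s\to+\infty$.
\end{proof}

\subsection{The Surface Term}

Define the relaxed energy of a flat interface by
$$\widehat g(a,b,z,\nu):=\F(\chi_{a,b,\nu},u_{z,\nu};Q_\nu\cap\nu^\perp).$$
By \eqref{lip}, it is Lipschitz in $z$.

\begin{proposition}\label{surf}
On $J_\chi\cup J_u$, the measure $\F(\chi,u;\cdot)$ has density $\widehat g(\chi^+,\chi^-,[u],\nu)$ with respect to $\HN$.
\end{proposition}

\begin{proof}
Let $O$ be a ball containing $\Omega$ and all the cubes $Q_\nu$. Fix $a,b,z$. For $\psi\in BV(O;\{0,1\})$ put $\chi_\psi:=b+(a-b)\psi$ and
$$\mathcal P(\psi;A):=\F(\chi_\psi,z\psi;A)-\int_A\fb(\chi_\psi,0)\,dx.$$
By Proposition~\ref{bulk}, $\mathcal P(\psi;\cdot)$ is the singular part of $\F(\chi_\psi,z\psi;\cdot)$. So $0\le\mathcal P(\psi;\cdot)\le C(1+|z|)|D\psi|$. Moreover, $\mathcal P$ is local, lower semicontinuous and translation invariant. We apply Theorem~\ref{part} to $\mathcal P(\psi;A)+|D\psi|(A)$, and identify the density by testing with half-spaces. This yields
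\begin{equation}\label{two}
\mathcal P(\psi;\cdot)=\widehat g(a,b,z,\nu_\psi)\,\HN\lfloor J_\psi.
\end{equation}

Up to an $\HN$-null set, $J_\chi\cup J_u$ is covered by countably many entire $C^1$ graphs. Let $\Gamma$ be one of them, with either orientation $\nu$. Let $\psi$ be the characteristic function of the side of $\Gamma$ towards which $\nu$ points. Let $\Gamma_{ab}$ be the part of $\Gamma\cap\Omega$ where the one-sided approximate limits of $\chi$ are $(\chi^+,\chi^-)=(a,b)$. These four parts cover $\HN$-almost all of $\Gamma\cap\Omega$.

The set $\{\chi\ne\chi_\psi\}$ has density zero at every point of $\Gamma_{ab}$. By Proposition~\ref{local}, \eqref{lip} and \eqref{two}, the density $\sigma$ of $\F(\chi,u;\cdot)$ with respect to $\HN\lfloor\Gamma$ satisfies
$$|\sigma-\widehat g(a,b,z,\nu)|\le L\big|\A[\nu]([u]-z)\big|\qquad\HN\text{-a.e.\ on }\Gamma_{ab}.$$
It remains to let $z$ run through a countable dense set.
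\end{proof}

\begin{proposition}\label{cell}
The limit in \eqref{g} exists and equals $\widehat g$. Assertion iii) of Theorem~\ref{main} holds.
\end{proposition}

\begin{proof}
We omit the arguments $(a,b,z,\nu)$. Write $(\chi_0,u_0):=(\chi_{a,b,\nu},u_{z,\nu})$, and let $K_t$ be the infimum in \eqref{g}.

Let $t_n\to+\infty$ and $(\theta_n,v_n)\in\mathcal A$, with $v_n$ bounded in $L^1(Q_\nu)$. Then $(\theta_n(t_n\cdot),v_n(t_n\cdot))\to(\chi_0,u_0)$ in $L^1(Q_\nu)$. Inside $Q_\nu$, the layer $\{|x\cdot\nu|\le1/(2t_n)\}$ is covered by at most $(t_n+2)^{N-1}$ period cells. Each cell carries the energy $t_n^{1-N}F_{t_n}(\theta_n,v_n)$. Hence, for every $s>0$,
$$\widehat g\le\F\big(\chi_0,u_0;Q_\nu\cap\{|x\cdot\nu|<s\}\big)\le2\beta s+\liminf_{n\to+\infty}F_{t_n}(\theta_n,v_n).$$
Letting $s\to0$, we obtain
\begin{equation}\label{test}
\widehat g\le\liminf_{n\to+\infty}F_{t_n}(\theta_n,v_n).
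\end{equation}
In particular, $\widehat g\le\liminf_{t\to+\infty}K_t$.

Conversely, fix $t\ge1$. By \eqref{two}, $t^{N-1}\F(\chi_0,u_0;t^{-1}Q_\nu)\le\widehat g+\beta/t$. Rescaling an optimal sequence, we get admissible pairs $(\chi_n,u_n)\to(\chi_0,u_0)$ on $Q_\nu$ with $\lim_nF_t(\chi_n,u_n)\le\widehat g+\beta/t$. The density $f(q,t\xi)/t$ satisfies \eqref{growth}. So Lemma~\ref{glue} lets us join these pairs to $(\chi_0,u_0*\rho_{1/n})$, with $A''=Q_\nu$, $A'=(1-s)Q_\nu$ and $D=Q_\nu\setminus(1-2s)\overline{Q_\nu}$. For large $n$, the energy of $(\chi_0,u_0*\rho_{1/n})$ in $D$ is at most $Cs$.

The resulting pairs $(\eta_n,w_n)$ agree with $(\chi_0,u_0*\rho_{1/n})$ near $\partial Q_\nu$, and $w_n\to u_0$ in $L^1(Q_\nu)$. By mollifying the compactly supported map $w_n-u_0*\rho_{1/n}$, we may assume that $w_n$ is smooth. The pairs then extend to elements of $\mathcal A$, so $K_t\le\widehat g+\beta/t+Cs$. As $s$ is arbitrary, $K_t\to\widehat g$.

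By Proposition~\ref{basic}, \eqref{test} also holds with $\cQ f$ in place of $f$. Applying it to a constant sequence and using Fatou's lemma, we get $g\le K$. Under \eqref{R} we have $f(q,t\xi)/t\ge(1-\e)(\cQ f)^\infty(q,\xi)-C_\e/t$. Therefore $K_t\ge(1-\e)K-C_\e/t$, and $g\ge K$ follows.
\end{proof}

Propositions~\ref{bulk}--\ref{cell}, together with \eqref{freeze}, prove Theorem~\ref{main}.

\begin{remark}\label{compare}
Let $\A=E$ and assume \eqref{old}. The surface density of \cite[Theorem 1.1]{BMZ} is $\limsup_{\e\to0}\e^{1-N}m_\e$, where $m_\e$ is the infimum of $\F(\theta,v;\e Q_\nu)$ over the pairs in $BV\times BD$ having the traces of $(\chi_0,u_0)$. This density equals $g$. Indeed, $m_\e\le g\e^{N-1}+\beta\e^N$ by \eqref{two}. Conversely, repeat an almost optimal pair periodically along $\nu^\perp$, and extend it by $(\chi_0,u_0)$. The traces match, so the faces of the cubes carry no energy. By coercivity and the Poincar\'e inequality for zero traces, $\|v-u_0\|_{L^1(\e Q_\nu)}\le C\e^N$. The repeated pairs thus converge to $(\chi_0,u_0)$. Lower semicontinuity, used as in \eqref{test}, gives $g\le\liminf_{\e\to0}\e^{1-N}m_\e$.
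\end{remark}

\section{Counterexamples}\label{sex}

\begin{proof}[Proof of Theorem~\ref{sharp} i)]
We first find a two-dimensional subspace $\Sigma\subset\R^N$ and a vector $w\ne0$ such that
\begin{equation}\label{plane}
w\in\im\A[\zeta]\qquad\text{for all }\zeta\in\Sigma\setminus\{0\}.
\end{equation}
For elliptic operators this fact is known, see \cite{GR,GRVS}.

Suppose that $\A[\zeta]$ is injective for all real $\zeta\ne0$. Take $z\in\C^d\setminus\{0\}$ and $\zeta_1+i\zeta_2\ne0$ with $\A[\zeta_1+i\zeta_2]z=0$. The real vectors $\zeta_1,\zeta_2$ are then independent, and we may assume that $\operatorname{Re}z\ne0$. Since $\A[s\zeta_1+t\zeta_2]z=(s+it)\A[\zeta_1]z$, we have
$$w:=\A[\zeta_1]\operatorname{Re}z=\A[s\zeta_1+t\zeta_2]\operatorname{Re}\frac z{s+it}\qquad\text{for }(s,t)\ne(0,0).$$
Suppose instead that $\A[\zeta_1]z=0$ for some non-zero real $\zeta_1,z$. By hypothesis there is $\zeta_2$ with $w:=\A[\zeta_2]z\ne0$. Then $w\in\im\A[s\zeta_1+t\zeta_2]$ for $t\ne0$. The same holds for $t=0$, $s\neq0$, because the image depends continuously on $\zeta\neq0$ when the rank is constant. In both cases \eqref{plane} holds for the span $\Sigma$ of $\zeta_1,\zeta_2$.

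Identify $\Sigma$ with $\R^2$ by an isometry, and let $x'$ be the orthogonal projection of $x$ onto $\Sigma$. For $\zeta\in\Sigma\setminus\{0\}$, let $b(\zeta)$ be the solution of $\A[\zeta]b=w$ of least norm. It is odd in $\zeta$ and, by the constant rank condition, $|b(\zeta)|\le C/|\zeta|$.

Let $\psi\geq0$ be a smooth even function on $\R^2$, supported in the unit disc, with integral one. For $0<r<\frac12$ put
$$\psi_r(x'):=\sum_{k\in\mathbb Z^2}r^{-2}\psi\Big(\frac{x'-k}r\Big),\qquad\varphi_r(x'):=\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{\widehat\psi(rk)}{2\pi i}\,e^{2\pi ik\cdot x'}\,b(k).$$
Regarded as a function of $x$, $\varphi_r$ is real and smooth, and $\A\varphi_r=(\psi_r-1)w$. By Parseval's identity, $\|\varphi_r\|_{L^2((0,1)^2)}^2\le C\log(1/r)$.

Take $r=n^{-2}$ and define
$$u_n(x):=\ell_w(x)+\frac1n\varphi_r(nx'),\qquad\chi_n:=\one_{\{\dist(nx',\mathbb Z^2)<r\}}.$$
Then $(\chi_n,u_n)\to(0,\ell_w)$ in $L^1(Q)$. The cube meets $O(n^2)$ cylinders of radius $n^{-3}$, so $|D\chi_n|(Q)=O(1/n)$. The strain $\A u_n=\psi_r(nx')w$ vanishes where $\chi_n=0$. Since $\psi_r(nx')\LN$ converges weakly$^*$ to $\LN$, we get $F(\chi_n,u_n;Q)\to\alpha|w|$. The opposite inequality $\F(0,\ell_w;Q)\ge\alpha|w|$ follows from $f(q,\xi)\ge\alpha|\xi|$.
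\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp} ii)]
For the divergence operator, \eqref{plane} holds for every plane and every $w\in\R$. The preceding construction, with $w=\tr\xi$ and $\ell_w(x)=\xi x$, produces smooth maps. They are therefore admissible for $\A=E$ as well. By Proposition~\ref{bulk}, $\fb(0,\xi)\le\alpha|\tr\xi|$. The reverse inequality follows from \eqref{fbar} and $f(q,\xi)\ge\alpha|\tr\xi|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp} iii)]
We use the mechanism behind M\"uller's quasiconvex function without a limit at infinity \cite{Mu}. On symmetric matrices, let
$$h(\xi):=\dist\big(\xi,\{4^kI:k\in\mathbb N\}\big).$$
We claim that $\cQ h\ge c_0h$ for some $c_0>0$. Let $\varphi\in C_c^\infty(Q;\R^N)$ and $m:=\int_Qh(\xi+E\varphi)\,dx$. Since $h(\xi)\ge|\xi^D|$, we have $|\xi^D|\le m$, and then $\|E^D\varphi\|_{L^1}\le2m$. The symbol of $E^D$ is injective at every real $\zeta\ne0$, so $E\varphi$ is obtained from $E^D\varphi$ by a Mihlin multiplier. By the weak type estimate, $|E\varphi|\le Cm$ on at least half of $Q$. As $h$ is $1$-Lipschitz, $m\ge\frac12(h(\xi)-Cm)$, which proves the claim.

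If $t|\xi|=2\cdot4^k|I|$, then $h(t\xi)\ge t|\xi|/2$. Hence $h^\infty(\xi)\ge|\xi|/2$. For $\e>0$ define
$$W_0(\xi):=\e|\xi|+|\tr\xi|,\qquad W_1(\xi):=\e|\xi|+\frac{2\sqrt N}{c_0}\,h(\xi).$$
These densities satisfy bounds of the form \eqref{old}, and $(\cQ f)^\infty(q,\xi)\ge|\tr\xi|$ for $q=0,1$. Fix $\nu$. For $s>0$, every $(\theta,v)\in\mathcal A(0,0,s\nu,\nu)$ has $\int_{Q_\nu}\dv v\,dy=s$. Thus
$$K(0,0,s\nu,\nu)\ge s.$$

Now let $G:=B_{1/4}$ and $\gamma:=1/(N|G|)$, and let $\theta$ be the periodic extension of $\one_G$ along $\nu^\perp$. Choose a smooth $v_0$ with $(\theta,v_0)\in\mathcal A(0,0,\nu,\nu)$ and $v_0(y)=\gamma y$ in $G$. Then $\dv v_0$ has integral zero over the connected Lipschitz domain $Q_\nu\setminus\overline G$. By Bogovski\u\i's theorem \cite[Theorem III.3.1]{Ga}, it is there the divergence of some $v_1\in W^{1,2}_0(Q_\nu\setminus\overline G;\R^N)$. Extend $v_1$ by zero and periodically along $\nu^\perp$, and put $v:=v_0-v_1$. Then $Ev=\gamma I$ in $G$, $\dv v=0$ in $Q_\nu\setminus G$, and $v$ does not depend on $\e$.

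For $t_k:=4^k/(s\gamma)$, the function $h(t_ksEv)$ vanishes in $G$. By \eqref{test},
$$g(0,0,s\nu,\nu)\le\liminf_{k\to+\infty}F_{t_k}(\theta,sv)=\e s\,\|Ev\|_{L^1(Q_\nu)}+\HN(\partial G).$$
If $\e\|Ev\|_{L^1(Q_\nu)}\le\frac12$ and $s>2\HN(\partial G)$, this is strictly less than $s\le K(0,0,s\nu,\nu)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABr} L. Ambrosio, A. Braides, Functionals defined on partitions in sets of finite perimeter I, \emph{J. Math. Pures Appl.} 69 (1990).

\bibitem{ABu} L. Ambrosio, G. Buttazzo, An optimal design problem with perimeter penalization, \emph{Calc. Var. Partial Differential Equations} 1 (1993).

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{AR} A. Arroyo-Rabasa, Complex-ellipticity, dimensional estimates and plane wave rigidity in $BV^{\A}$, arXiv:2606.12061.

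\bibitem{ADHR} A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler, Dimensional estimates and rectifiability for measures satisfying linear PDE constraints, \emph{Geom. Funct. Anal.} 29 (2019).

\bibitem{ARDPR} A. Arroyo-Rabasa, G. De Philippis, F. Rindler, Lower semicontinuity and relaxation of linear-growth integral functionals under PDE constraints, \emph{Adv. Calc. Var.} 13 (2020).

\bibitem{BFT} A. C. Barroso, I. Fonseca, R. Toader, A relaxation theorem in the space of functions of bounded deformation, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 29 (2000).

\bibitem{BMZ} A. C. Barroso, J. Matias, E. Zappale, Relaxation for an optimal design problem in $BD(\Omega)$, arXiv:2111.06287 (2021).

\bibitem{BFLM} G. Bouchitt\'e, I. Fonseca, G. Leoni, L. Mascarenhas, A global method for relaxation in $W^{1,p}$ and in $SBV_p$, \emph{Arch. Ration. Mech. Anal.} 165 (2002).

\bibitem{BDG} D. Breit, L. Diening, F. Gmeineder, On the trace operator for functions of bounded $\A$-variation, \emph{Anal. PDE} 13 (2020).

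\bibitem{CCS} F. Cagnetti, A. Chambolle, L. Scardia, Korn and Poincar\'e--Korn inequalities for functions with a small jump set, \emph{Math. Ann.} 383 (2022).

\bibitem{CZ} G. Carita, E. Zappale, Relaxation for an optimal design problem with linear growth and perimeter penalization, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 145 (2015).

\bibitem{CFVG} M. Caroccia, M. Focardi, N. Van Goethem, On the integral representation of variational functionals on $BD$, \emph{SIAM J. Math. Anal.} 52 (2020).

\bibitem{CCF} A. Chambolle, S. Conti, G. Francfort, Korn--Poincar\'e inequalities for functions with a small jump set, \emph{Indiana Univ. Math. J.} 65 (2016).

\bibitem{CCI} A. Chambolle, S. Conti, F. Iurlano, Approximation of functions with small jump sets and existence of strong minimizers of Griffith's energy, \emph{J. Math. Pures Appl.} 128 (2019).

\bibitem{CF} V. Crismale, M. Friedrich, Equilibrium configurations for epitaxially strained films and material voids in three-dimensional linear elasticity, \emph{Arch. Ration. Mech. Anal.} 237 (2020).

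\bibitem{D} B. Dacorogna, \emph{Direct Methods in the Calculus of Variations}, 2nd ed., Springer, 2008.

\bibitem{DMD} G. Dal Maso, D. Donati, $\Gamma$-convergence and homogenisation for free discontinuity functionals with linear growth in the space of functions with bounded deformation, arXiv:2601.19591.

\bibitem{DPR} G. De Philippis, F. Rindler, On the structure of $\mathcal A$-free measures and applications, \emph{Ann. of Math.} 184 (2016).

\bibitem{FM} I. Fonseca, S. M\"uller, Quasi-convex integrands and lower semicontinuity in $L^1$, \emph{SIAM J. Math. Anal.} 23 (1992).

\bibitem{Ga} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.

\bibitem{GR} F. Gmeineder, B. Rai\c t\u a, Embeddings for $\A$-weakly differentiable functions on domains, \emph{J. Funct. Anal.} 277 (2019).

\bibitem{GRVS} F. Gmeineder, B. Rai\c t\u a, J. Van Schaftingen, On limiting trace inequalities for vectorial differential operators, \emph{Indiana Univ. Math. J.} 70 (2021).

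\bibitem{Gr} L. Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.

\bibitem{Gu} W. Gustin, Boxing inequalities, \emph{J. Math. Mech.} 9 (1960).

\bibitem{KL} R. V. Kohn, F.-H. Lin, Partial regularity for optimal design problems involving both bulk and surface energies, \emph{Chinese Ann. Math. Ser. B} 20 (1999).

\bibitem{Mu} S. M\"uller, On quasiconvex functions which are homogeneous of degree 1, \emph{Indiana Univ. Math. J.} 41 (1992).

\bibitem{VS} J. Van Schaftingen, Limiting Sobolev inequalities for vector fields and canceling linear differential operators, \emph{J. Eur. Math. Soc.} 15 (2013).

\end{thebibliography}

\end{document}
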